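# Undecidability of duality for translation invariant convex processes

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Consider two dual pairs $(X,Y)$ and $(Z,W)$ of real linear spaces, all with their weak topologies. Let $A$ be a closed convex process from $X$ to $Z$, that is, a set-valued mapping whose graph is a closed convex cone. Its adjoint is given by $A^*w=\{y;\ \langle z,w\rangle\le\langle x,y\rangle \text{ whenever } z\in Ax\}$. With $y_0\in Y$ and $z_0\in Z$ are associated the problems

(P) Find $M=\inf\{\langle x,y_0\rangle;\ z_0\in Ax\}$,

(D) Find $M^*=\sup\{\langle z_0,w\rangle;\ y_0\in A^*w\}$.

Nozawa extended Kretschmer's duality theorem [8] from linear mappings to convex processes. His result contains

THEOREM 0 ([10; Theorem 1]). *Suppose that $G=\{(z,\langle x,y_0\rangle+r);\ z\in Ax,\ r\ge0\}$ is closed and that* (P) *or* (D) *has a feasible element. Then $M=M^*$.*

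Closedness is only a sufficient condition, and so are the compactness and interiority assumptions from which it is derived in [10; § 3]. One would like a necessary and sufficient condition which can be checked on the data. Failing that, one would like a corrected dual problem which always supplies finite certificates, such as Ramana [12] found for semidefinite programming. We shall show that neither exists, even for systems of linear inequalities with constant coefficients.

Let $\Gamma$ be $\mathbb N^d$ or $\mathbb Z^d$, and let $\Delta=(\Delta_1,\dots,\Delta_d)$ be the forward difference operators. Given a matrix $T$ of integer polynomials in $d$ variables and a constant rational vector $z_0$, we ask for a real vector-valued function $x$ such that

(S) $T(\Delta)x\ge z_0$ at every point of $\Gamma$.

No initial, boundary, growth or integrality condition is imposed.

Earlier results suggest that (S) should be tractable. For equations in place of inequalities, the formal compatibility conditions are sufficient for solvability and can be tested by an algorithm. See Oberst [11], and Ehrenpreis [5] for differential equations. If (S) has a bounded solution, averaging gives a constant one, so this case is a finite linear program. The polynomial vectors with nonnegative coefficients which occur in the dual problem were studied by Einsiedler, Mouat and Tuncel [6]. For $\Gamma=\mathbb N$, consistency of (S) is the nontermination problem for real linear constraint loops. Karimov, Ouaknine and Worrell [7] recently proved it decidable, and it is NP-complete by [16]. The classical undecidability results nearby need either discrete unknowns (Berger [2]) or variable coefficients (Denef and Lipshitz [4]).

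In § 2 we prove that consistency of (S) is undecidable on $\mathbb N^2$ and on $\mathbb Z^2$, for one fixed $T$, and that the relation $M=M^*$ is undecidable as well. Neither consistency nor inconsistency has a complete system of finite certificates. Thus for $\mathbb N^d$ the consistency problem is decidable exactly when $d=1$. The same proof shows that no algorithm decides whether a system of linear partial differential inequalities with constant rational coefficients has a smooth solution in the plane. In § 3 we determine the exact complexity on $\mathbb Z^d$ for $d\ge9$. There both consistency and the relation $M=M^*$ are $\Sigma^1_1$-complete, so no arithmetical condition on the data characterizes duality.

## § 2. An undecidability theorem

Inequalities and absolute values of vectors are taken componentwise, and a scalar compared with a vector is compared with each component. We write $t_-=\max(-t,0)$.

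Let $T$ have $m$ rows and $n$ columns. Let $X$ and $Z$ consist of all functions from $\Gamma$ to $\mathbb R^n$ and to $\mathbb R^m$. Let $Y$ and $W$ consist of those with finite support, the pairings being given by summation.

DEFINITION. The invariant process defined by $T$ is $Ax=\{z\in Z;\ z\le T(\Delta)x\}$.

This is a closed convex process which commutes with translations. Unless otherwise stated, we take $y_0=0$ and let $z_0$ be a rational constant. Then $M=0$ if (S) is consistent, and $M=\infty$ otherwise. By Farkas' lemma, $M^*=0$ if every finite set of the scalar inequalities in (S) is consistent, and $M^*=\infty$ otherwise.

Denote by Fin the set of those $\nu$ for which the $\nu$-th recursively enumerable set is finite. It is $\Sigma^0_2$-complete, so neither it nor its complement is recursively enumerable (see [13]).

Our main result is

THEOREM 1. *There exist a matrix $T$ of integer polynomials in two variables and a computable sequence of rational vectors $z_\nu$ such that, for every $\nu$, the following are equivalent:*

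(a) *$T(\Delta)x\ge z_\nu$ has a solution on $\mathbb Z^2$.*

(b) *$T(\Delta)x\ge z_\nu$ has a solution on $\mathbb N^2$.*

(c) *$T(\partial_1,\partial_2)x\ge z_\nu$ has a $C^\infty$ solution on $\mathbb R^2$.*

(d) *$\nu\in\mathrm{Fin}$.*

*Moreover, for every $\nu$, each finite subsystem of the system in* (a) *is consistent.*

An average of translates of a solution is again a solution. Hence the system cannot mark a point at which a computation begins. We get around this by running the computation on the line $\{(a,b);\ b\ge0\}$ with a time unit of length $a$. A fixed translation becomes invisible as $a\to\infty$, so an initial condition survives in the limit. The limit has continuous time, and we must then restore discrete steps by convex constraints alone.

Two lemmas are needed. The first simulates a machine when an initial value is available. Its proof uses the coding of words by separated digits (cf. [14]) and Balas' description of the convex hull of a union [1]. The use of a square to control piecewise linear steps was suggested by the expansion of a parabola in tent functions (cf. [15]).

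LEMMA 1. *There exist a rational polytope $\Omega\subset\mathbb R^k\times\mathbb R^k$, a sum $\chi$ of some coordinates of $\mathbb R^k$, and a computable sequence of rational points $\xi^\nu$ with the following properties. For each $\nu$ there is exactly one sequence $\{\xi_n\}_{n\ge0}$ with $\xi_0=\xi^\nu$ and $(\xi_n,\xi_{n+1})\in\Omega$ for all $n$. It satisfies $\xi_n\ge0$, $\chi(\xi_n)\in\{0,1\}$ and $\chi(\xi_0)=\chi(\xi_1)=0$. Finally, $\sum_n\chi(\xi_n)<\infty$ if and only if $\nu\in\mathrm{Fin}$.*

PROOF. Step 1. Fix a Turing machine which never stops and which, on input $\nu$, enters a distinguished state once for each element of the $\nu$-th recursively enumerable set. Write its configurations as words, labelling the letter under the head with the state. The next content of a cell is then a function $\psi$ of its left neighbour, itself and its right neighbour. Add a separator $\#$, which $\psi$ treats as the blank $\sqcup$, and define $\psi$ arbitrarily on triples which do not occur. Number the letters $1,\dots,N$.

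We pass to a queue machine, which holds a state $s=(d',d'')$ and a nonempty word. In one step it deletes the first letter $d$ of the word and goes to the state $(d'',d)$. It also appends $\psi(d',d'',d)$ to the word if $d''\ne\#$, and appends $\sqcup\#\sqcup$ if $d''=\#$. The word never becomes shorter.

Start in the state $(\sqcup,\#)$ with the initial configuration for $\nu$, padded by at least two blanks on each side. The deleted letters then spell the successive configurations, separated by $\#$ and padded by more and more blanks. Call $(d',d'')$ marked if $d''$ carries the distinguished state. The first two states of the run are unmarked, and marked states occur finitely often if and only if $\nu\in\mathrm{Fin}$.

Step 2. Put $B=8N+1$. To a word $d_1\cdots d_l$ we attach
$$x=\sum_{j=1}^l d_jB^{1-j},\qquad e=B^{-l},\qquad q=x^2,\qquad p=xe,\qquad r=e^2 .$$
Note that $0\le x-d_1\le1/8$. A configuration of the queue machine is coded by $\xi=(\sigma,x,e,q,p,r)$, where $\sigma$ is the unit vector of its state. Let $\chi(\xi)$ be the sum of the $\sigma_s$ over the marked states $s$.

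Let $i$ range over all pairs $(s_i,d_i)$ of a state and a first letter. Let $s_i'$ be the next state. If the appended word has $x$-value $\kappa_i$ and length $l_i$, put $\rho_i=B^{1-l_i}$. Thus $0<\kappa_i\le N+1$ and $0<\rho_i\le1$. A step of the machine replaces $x$ by $B(x-d_i+\kappa_ie)$ and $e$ by $\rho_ie$.

Let $\varepsilon\in(0,1)$ be a rational number, to be fixed below. We now regard the coordinates of $\xi$ as independent. Declare that $(\xi,\xi')\in\Omega$ if $0\le q\le(N+1)^2$ and there are nonnegative numbers $\gamma_i,x_i,e_i,p_i,r_i$ with
$$\sum_i\gamma_i=1,\qquad x_i\le\gamma_i/8,\qquad e_i,p_i,r_i\le\varepsilon\gamma_i,$$
$$\sigma_s=\sum_{s_i=s}\gamma_i,\qquad x=\sum_i(d_i\gamma_i+x_i),\qquad (e,p,r)=\sum_i(e_i,p_i,r_i),$$
$$\sigma'_s=\sum_{s'_i=s}\gamma_i,\qquad x'=B\sum_i(x_i+\kappa_ie_i),\qquad e'=\sum_i\rho_ie_i,$$
$$p'=B\sum_i\rho_i(p_i-d_ie_i+\kappa_ir_i),\qquad r'=\sum_i\rho_i^2r_i,$$
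$$q'=B^2\Big(\bar q+\sum_i\big(2\kappa_i(p_i-d_ie_i)+\kappa_i^2r_i\big)\Big),\quad\text{where}\quad \bar q=q-\sum_i(d_i^2\gamma_i+2d_ix_i).$$
As a projection of a rational polytope, $\Omega$ is a rational polytope.

Pad the initial word until $(N+1)e\le\varepsilon$, and let $\xi^\nu$ be the resulting code. The codes of the run form a sequence of the required kind, with $\gamma$ a unit vector at each step. Conversely, if $\xi$ is a code and $\gamma$ is a unit vector, then $d_i\le x\le d_i+1/8$ identifies the first letter, and $\xi'$ is the code of the next configuration. It remains to show that $\gamma$ must be a unit vector all along any infinite sequence starting at $\xi^\nu$.

Step 3. Consider one step, and put $\bar d=\sum\gamma_id_i$, $\bar x=\sum x_i=x-\bar d$ and
$$v=\sum_i\gamma_i(d_i-\bar d)^2=\tfrac12\sum_{i,j}\gamma_i\gamma_j(d_i-d_j)^2,\qquad \theta=1-\max_i\gamma_i .$$
Since the $d_i$ are integers, $\sum\gamma_i|d_i-\bar d|\le2v$. Therefore
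$$\bar q-\bar x^2=q-x^2-v-2\sum_i(d_i-\bar d)x_i\le q-x^2-v/2. \tag{2.1}$$
For the same reason, some letter has total $\gamma$-weight at least $1-2v$. Hence
$$1-\max_s\sigma'_s\le\theta\le(1-\max_s\sigma_s)+2v. \tag{2.2}$$

Let $\kappa$ and $\rho$ belong to an index $i$ with largest $\gamma_i$. Below, all implied constants and all constants $C$ depend only on $N$. The other indices contribute at most $\varepsilon\theta$ to each of $e,p,r$, and $|d_i-\bar d|\,e\le N\varepsilon\theta$. Thus, with errors $O(\varepsilon\theta)$, the numbers $x',e',r',p',q'$ are equal to
$$B(\bar x+\kappa e),\quad \rho e,\quad \rho^2r,\quad \rho B(p-\bar de+\kappa r),\quad B^2\big(\bar q+2\kappa(p-\bar de)+\kappa^2r\big).$$
Set $\alpha=|r-e^2|$, $\beta=|p-xe|$ and $D=q-x^2$. Using (2.1) and the identity $p-\bar de=\bar xe+(p-xe)$, we obtain
$$\alpha'\le\alpha+C\varepsilon\theta,\qquad \beta'\le B\beta+C(\alpha+\varepsilon\theta), \tag{2.3}$$
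$$B^{-2}D'\le D-v/2+C(\alpha+\beta+\varepsilon\theta). \tag{2.4}$$

Now take an infinite sequence starting at $\xi^\nu$. All the quantities above are bounded along it, and $\alpha_0=\beta_0=D_0=0$. Write $\|v\|=\sum_nB^{-2n}v_n$, and similarly for $\theta,\alpha,\beta$. By (2.2), $\theta_n\le2(v_0+\dots+v_n)$, so $\|\theta\|\le C\|v\|$. Since $B<B^2$, summation of (2.3) gives first $\|\alpha\|\le C\varepsilon\|v\|$ and then $\|\beta\|\le C\varepsilon\|v\|$.

Multiply (2.4) at step $n$ by $B^{-2n}$ and sum. The terms in $D$ cancel, leaving
$$0\le(-\tfrac12+C\varepsilon)\|v\| .$$
We fix $\varepsilon<1/(2C)$. Then every $v_n$ vanishes, and so does every $\theta_n$. ∎

The second lemma provides a clock. Let $\mathcal E$ be the quartic Euler spline defined by
$$\mathcal E(t)=t^4-6t^2+5\quad(|t|\le1),\qquad \mathcal E(t+2)=-\mathcal E(t).$$
It is of class $C^3$, with $|\mathcal E|\le5$ and $\mathcal E(2n)=5(-1)^n$. Inside $I_n=[2n-1,2n+1]$ we have $\mathcal E^{(4)}=24(-1)^n$, and
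$$24\mp\mathcal E'''(t)=24\operatorname{dist}(t,\pm1+4\mathbb Z). \tag{2.5}$$
The lemma is a one-sided form of the uniqueness of extremals in the Landau–Kolmogorov inequality. Its proof follows Schoenberg's method of decaying eigensplines (cf. [3]).

LEMMA 2. *Let $c\in C^3[0,\infty)$. Suppose that $|c|\le5$, that $c'''$ is $24$-Lipschitz, and that $c^{(i)}(0)=\mathcal E^{(i)}(0)$ for $0\le i\le3$. Then $c=\mathcal E$ on $[0,\infty)$.*

PROOF. Put $g=\mathcal E-c$. Then $(-1)^ng(2n)\ge0$, and $(-1)^ng^{(4)}\ge0$ almost everywhere on $I_n\cap[0,\infty)$. As $g$ and $g^{(4)}$ are bounded, Taylor's formula shows that $g',g'',g'''$ are bounded.

Let $\mu=\sqrt{5/6}$ and $\lambda=-(1-\mu)/(1+\mu)\in(-1,0)$. Define
$$\eta(1+s)=-s(2-3\mu s+s^2)\quad(|s|\le1),\qquad \eta(t+2)=\lambda\eta(t).$$
The values of $(\eta,\eta',\eta'')$ at the two ends of $[0,2]$ are $(1+\mu)(3,-6\mu,6)$ and $-(1-\mu)(3,-6\mu,6)$. So $\eta$ is of class $C^2$. The factor $2-3\mu s+s^2$ has no real zero, whence $(-1)^n\eta>0$ inside $I_n$. Moreover $\eta'''=-6\lambda^n$ on $(2n,2n+2)$.

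Three integrations by parts, in which all boundary terms vanish, give
$$\int_0^\infty\eta g^{(4)}\,dt=-\int_0^\infty\eta'''g'\,dt=6(1-\lambda)\sum_{n\ge1}\lambda^{n-1}g(2n)\le0 .$$
The first integrand is nonnegative. Hence $g^{(4)}=0$ almost everywhere, and $g=0$. ∎

PROOF OF THEOREM 1. Step 1. We first put the sequence of Lemma 1 into continuous time. Write $\Omega=\{(\xi,\xi');\ U\xi+V\xi'\ge h\}$ with $U,V,h$ integral.

Let $\omega^+=\xi_n$ on $I_n$ for even $n\ge0$, and $\omega^-=\xi_n$ on $I_n$ for odd $n\ge1$. Extend both functions continuously to $\mathbb R$, making them constant on $(-\infty,1]$ and affine on the remaining intervals $I_n$. They are bounded and Lipschitz, uniformly in $\nu$.

At the positive points of $\pm1+4\mathbb Z$ we have $(\omega^\pm,\omega^\mp)\in\Omega$. The distance from any $t$ to the set of these points is at most $3\operatorname{dist}(t,\pm1+4\mathbb Z)+4t_-$. By (2.5) there is therefore a positive integer $K$, independent of $\nu$, such that
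$$0\le\omega^\pm\le K,\qquad |(\omega^\pm)'|\le K(24\mp\mathcal E^{(4)})\ \text{ a.e.},$$
$$U\omega^\pm+V\omega^\mp-h\ge-K(24\mp\mathcal E'''+t_-). \tag{2.6}$$
The function $\Phi(t)=\int_0^t\chi(\omega^++\omega^-)$ vanishes for $t\le0$. It is bounded if and only if $\nu\in\mathrm{Fin}$.

Step 2. We write down the system. Points of the plane are denoted by $(a,b)$. The symbols $\delta_1,\delta_2$ stand either for $\Delta_1,\Delta_2$ or for $\partial_1,\partial_2$. Two kinds of auxiliary unknowns are used.

For a form $P(a,b)$ of degree $l$, let $[P]$ be an unknown subject to $\delta_1^i\delta_2^j[P]=\partial_1^i\partial_2^jP$ for $i+j=l$. The right-hand sides are constants. The solutions are the sums of $P$ and a polynomial of degree less than $l$.

For a number $\xi\ge0$, let $\langle\xi\rangle$ be an unknown subject to
$$\delta_2\langle\xi\rangle=0,\qquad \delta_1\langle\xi\rangle\le\xi,\qquad \langle\xi\rangle\ge[\xi a],$$
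where $\xi a$ is regarded as a form of degree one. Every solution is $\xi a+O(1)$ for $a,b\ge0$. The function $\xi|a|$ is a solution, with derivatives taken almost everywhere. For a vector $\xi\ge0$ we use this notation componentwise.

Put $H=b^4-6a^2b^2+5a^4$. The remaining unknowns are scalar functions $c,\phi,E,J,L$ and $\mathbb R^k$-valued functions $u^+,u^-$. They are subject to
$$\delta_1E=\delta_1J=0,\qquad J\ge0,\qquad \delta_2J\le0,\qquad \delta_2L=\delta_1^3L=0, \tag{2.7}$$
$$|\delta_2^4c|\le24,\qquad |c|\le[5a^4], \tag{2.8}$$
$$|c-[H]|\le E,\qquad |u^+-\langle\xi^\nu\rangle|\le E, \tag{2.9}$$
$$0\le u^\pm\le K\langle1\rangle,\qquad |\delta_2u^\pm|\le K(24\mp\delta_2^4c), \tag{2.10}$$
$$Uu^\pm+Vu^\mp-\langle1\rangle h\ge-K\big(24\langle1\rangle\mp\delta_2^3c+J\big), \tag{2.11}$$
$$\delta_2\phi=\chi(u^++u^-),\qquad |\phi|\le L. \tag{2.12}$$
Splitting each equation and each absolute value into two inequalities, we obtain a system $T(\delta)x\ge z_\nu$. The index $\nu$ occurs only in the constants which define $\langle\xi^\nu\rangle$. Hence $T$ does not depend on $\nu$.

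Step 3. We show that (d) implies (c) and (a). For $a\ne0$ put $t=b/|a|$ and
$$c=a^4\mathcal E(t),\qquad u^\pm=|a|\,\omega^\pm(t),\qquad \phi=a^2\Phi(t).$$
Let these functions be zero for $a=0$. Put also
$$[P]=P,\quad \langle\xi\rangle=\xi|a|,\quad J=b_-,\quad E=2b^4+48K(|b|+3),\quad L=a^2\sup\Phi .$$
Taylor's formula in $b$ gives $|c-H|\le2b^4$, and we have $\big|u^+-\xi^\nu|a|\big|\le48K|b|$. Together with Step 1, this shows that the differential system holds almost everywhere. Every derivative used is that of a function which is locally Lipschitz in the variable concerned, so the system holds in the sense of distributions. Convolution with a smooth probability density of compact support yields (c).

For (a), let $\mathsf Sf(a,b)=\int_0^1f(a,b+s)\,ds$. This operator preserves inequalities, fixes functions of $a$ alone, and satisfies $\Delta_2=\mathsf S\partial_2$. Replace $u^\pm,J,\phi$ by $\mathsf S^3u^\pm,\mathsf S^3J,\mathsf S^2\phi$, and keep the other functions. The difference form of (2.11) and of the equation in (2.12) follows by applying $\mathsf S^3$ to the differential form. The constraints containing $\delta_2^4c$ follow by applying $\mathsf S^4$. The other constraints are immediate, the term $|b|+3$ in $E$ allowing for the averaging. Restriction to $\mathbb Z^2$ gives (a).

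Condition (d) was used only to satisfy $|\phi|\le L$. On a finite set of points a large constant $L$ will do, whatever $\nu$ is. This proves the last assertion of the theorem.

Step 4. Clearly (a) implies (b). We finally assume (b) or (c) and deduce (d). For integers $a\ge1$ and for $t\ge0$ put
$$c_{a,i}(t)=a^{i-4}(\delta_2^ic)(a,at)\quad(0\le i\le3),\qquad u_a^\pm(t)=a^{-1}u^\pm(a,at).$$
In the difference case these are defined for $at\in\mathbb N$ and interpolated linearly.

Since $E$ does not depend on $a$, the function $c-[H]$ is bounded at $b=0,1,2,3$, uniformly in $a$. Also $|\delta_2^4(c-[H])|\le48$. It follows that $\delta_2^i(c-[H])(a,0)=O(1)$ for $i\le3$; in the differential case one uses Taylor's formula. This and the second inequality in (2.9) give
$$c_{a,i}(0)\to\mathcal E^{(i)}(0),\qquad u_a^+(0)\to\xi^\nu\qquad(a\to\infty).$$

The functions $c_{a,3}$ are $24$-Lipschitz. For $i<3$ the derivative of $c_{a,i}$ at $t$ is $c_{a,i+1}(t)$, or $c_{a,i+1}(\lfloor at\rfloor/a)$ in the difference case. By (2.10) the $u_a^\pm$ are uniformly bounded and $48K$-Lipschitz. Along a subsequence, therefore, all these functions converge locally uniformly. The limits have the form $c_\infty^{(i)}$ and $u_\infty^\pm$, with $c_\infty\in C^3[0,\infty)$. By (2.8), $|c_\infty|\le5$. Lemma 2 now shows that $c_\infty=\mathcal E$.

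By (2.10), the increment of $u_a^\pm$ over any interval is bounded in absolute value by that of $K(24t\mp c_{a,3}(t))$. This passes to the limit. Consequently $u_\infty^+$ is constant on $I_n\cap[0,\infty)$ for even $n$, and $u_\infty^-$ is constant on $I_n$ for odd $n$. Call these constants $\xi_n$; then $\xi_0=\xi^\nu$.

By (2.7), $J$ is bounded for $a,b\ge0$. Dividing (2.11) by $a$, we get in the limit
$$Uu_\infty^\pm+Vu_\infty^\mp-h\ge-K(24\mp\mathcal E''').$$
Evaluate this at $t=2n+1$, with the upper signs for even $n$ and the lower signs for odd $n$. By (2.5) the right-hand side vanishes, so $(\xi_n,\xi_{n+1})\in\Omega$. Thus $\{\xi_n\}$ is the sequence of Lemma 1.

Lastly, $L$ is a polynomial in $a$ alone, of degree at most two. Dividing (2.12) by $a^2$ after summation or integration in $b$, we find that
$$\int_0^t\chi(u_\infty^++u_\infty^-)\le2\lim_{a\to\infty}a^{-2}L(a)<\infty$$
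for every $t\ge0$. Since $u_\infty^\pm\ge0$, it follows that $\sum\chi(\xi_n)<\infty$. Hence $\nu\in\mathrm{Fin}$. ∎

Adding variables which the system does not mention, we obtain

COROLLARY. *Let $d\ge2$ and let $\Gamma$ be $\mathbb N^d$ or $\mathbb Z^d$. There is an invariant process for which neither the set of rational constants $z_0$ with $M=M^*$ nor its complement is recursively enumerable. The same is true of the set of rational constants $z_0$ for which* (S) *is consistent.*

In particular, no theorem of the alternative for (S) can have as its second alternative the existence of a finite object whose validity an algorithm can check.

REMARK. The gap can be made finite. Adjoin an unknown $s$ with $\Delta_1s=\Delta_2s=0$, and minimize $s(0)$ subject to $s\ge0$ and $T(\Delta)x+sz_\nu\ge z_\nu$. Both (P) and (D) are then feasible, and $M^*=0$ by the last assertion of Theorem 1. By homogeneity, $M=0$ for $\nu\in\mathrm{Fin}$ and $M=1$ otherwise.

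## § 3. Exact complexity of the duality relation

Theorem 1 leaves room for a criterion with several quantifiers over the integers. In this section we exclude such criteria when more variables are available.

We use programs acting on three counters $c=(c_1,c_2,c_3)\in\mathbb N^3$. A program is a finite directed graph with an initial vertex. Each edge $\iota$ adds to $c$ a vector $u_\iota$, which is zero or plus or minus a unit vector $e_i$. An edge may carry a guard $c_i\le0$ or $c_i\ge1$, and it carries the latter if it decreases $c_i$.

Some vertices are *choice vertices*. Exactly two edges leave such a vertex, both unguarded: a *choice loop*, which adds $e_1$, and an exit to another vertex. A run starts at the initial vertex with $c=0$ and respects the guards. It is *fair* if it is infinite and does not end by repeating one choice loop forever.

The following lemma is a routine combination of classical facts.

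LEMMA 3. *There is a computable sequence of programs $\Pi_\nu$, whose runs enter choice vertices only with $c_1=0$, such that $\{\nu;\ \Pi_\nu\text{ has a fair run}\}$ is $\Sigma^1_1$-complete.*

PROOF. By Kleene's normal form there are uniformly recursive trees $\mathcal T_\nu$ of finite sequences of natural numbers such that the set of $\nu$ for which $\mathcal T_\nu$ has an infinite branch is $\Sigma^1_1$-complete [13; Chapter 16]. Two counters can simulate any register machine [9; Chapter 14].

The program $\Pi_\nu$ uses $c_2,c_3$ to keep a finite sequence, initially empty. In each round it chooses a number in $c_1$, moves it unit by unit into a simulated register, and appends it to the sequence. It stops if the sequence is not in $\mathcal T_\nu$. Its fair runs correspond to the infinite branches. ∎

We can now establish

THEOREM 2. *Let $\Gamma=\mathbb Z^d$ with $d\ge9$. The set of pairs $(T,z_0)$ for which* (S) *is consistent is $\Sigma^1_1$-complete, and so is the set of pairs for which $M=M^*$. In particular, neither set is arithmetical or hyperarithmetical.*

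PROOF. Consistency asserts the existence of a real sequence satisfying an arithmetical condition, so it is $\Sigma^1_1$. The relation $M=M^*$ holds if and only if (S) is consistent or some finite subsystem is inconsistent, so it is $\Sigma^1_1$ too.

For hardness we may take $d=9$. Given a program from Lemma 3, we construct a system whose finite subsystems are all consistent, and which is itself consistent if and only if there is a fair run.

Step 1. We express fairness by linear inequalities. Consider nonnegative functions $F_\iota(j,c)$ on $\mathbb Z\times\mathbb Z^3$, one for each edge, and $R_\iota(j,c)$, one for each choice loop. Write $\iota\to\iota'$ if $\iota'$ starts where $\iota$ ends. We impose
$$\sum_{\iota':\,\iota\to\iota'}F_{\iota'}(j+1,c+u_\iota)\ge F_\iota(j,c), \tag{3.1}$$
$$F_\iota(j,c)=0\quad\text{if the guard of $\iota$ fails at $c$}, \tag{3.2}$$
$$R_\iota(j,c)\ge R_\iota(j+1,c+e_1)+F_\iota(j,c)\quad\text{if } c_1\ge0. \tag{3.3}$$
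Let $F_*$ be the sum of the $F_\iota$ over the edges leaving the initial vertex.

Suppose that these conditions hold and that $F_*(j,0)>0$ for some $j$. By (3.1) and (3.2) we obtain an infinite run by always following an edge with $F_\iota(j,c)>0$, increasing $j$ by one at each step. At a choice vertex we take the exit whenever its value is positive. If the run stayed in a choice loop $\iota$ forever, (3.1) would make the positive values of $F_\iota$ along it nondecreasing. This contradicts (3.3) and $R_\iota\ge0$. So the run is fair.

Conversely, suppose that a fair run is given. Let $F_\iota(j,c)$ be the number of times $t$, $0\le t\le j$, at which it takes $\iota$ from the counter value $c$. For a choice loop define $R_\iota(j,c)$ in the same way, but weight each time $t$ by the number of consecutive uses of the loop from time $t$ on.

Then (3.1) and (3.2) are clear. Condition (3.3) holds because a use of the loop with $c_1\ge1$ is immediately preceded by another use. Furthermore $F_*(j,0)\ge1$ for $j\ge0$, and for each $j$ all these functions have finite support in $c$.

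Step 2. We define the invariant system. Write the points of $\mathbb Z^9$ as $(j,v,v')$, with $v=(v_0,\bar v)$ and $v'$ in $\mathbb Z\times\mathbb Z^3$. The counter value $c$ will be represented by the ray through $(1,c)$. Put $B_\iota v=(v_0,\bar v+v_0u_\iota)$. Put $\ell_\iota(v)=2v_i-v_0$ if $\iota$ has the guard $c_i\le0$, and $\ell_\iota(v)=v_0-2v_i$ if it has the guard $c_i\ge1$. Thus the guard fails at $c$ exactly when $\ell_\iota(1,c)>0$.

An unknown can be required to depend only on given integer linear forms. It suffices to make it invariant under a basis of their common kernel in $\mathbb Z^9$. We indicate this by writing the forms as its arguments.

Take nonnegative unknowns $f_\iota(j,v)$ and $r_\iota(j,v)$, and further unknowns $f'_\iota(j,v')$, $r'_\iota(j,v')$, $\Lambda(j,v_0)$ and $\zeta(j)$. Define $f_*$ like $F_*$. Each occurrence of $C$ or $J$ below denotes a new unknown, and each $J$ is required to be nonnegative and nonincreasing in its second argument. The constraints are
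$$|f_\iota(j,v)-f'_\iota(j,v')|\le C(j,v'-v),\qquad |r_\iota(j,v)-r'_\iota(j,v')|\le C(j,v'-v), \tag{3.4}$$
$$\sum_{\iota':\,\iota\to\iota'}f'_{\iota'}(j+1,v')\ge f_\iota(j,v)-C(j,v'-B_\iota v), \tag{3.5}$$
$$f_\iota(j,v)\le J(j,\ell_\iota(v))\quad\text{for guarded }\iota, \tag{3.6}$$
$$r_\iota(j,v)\ge r'_\iota(j+1,v')+f_\iota(j,v)-C(j,v'-B_\iota v)-J(j,2v_1+v_0), \tag{3.7}$$
$$f_*(j,v)\ge\Lambda(j,v_0)-C(j,\bar v), \tag{3.8}$$
$$\Lambda(j,v_0+1)-\Lambda(j,v_0)=1+\zeta(j+1)-\zeta(j),\qquad \zeta\ge0. \tag{3.9}$$
Here the constraints containing $r_\iota$ are imposed for the choice loops. All of them are linear relations with constant coefficients among translates of the unknowns, so they form a system (S).

Every finite subsystem is consistent. Indeed, take $\Lambda=v_0$, let each $C$ be a large constant, and let all other unknowns vanish.

Step 3. Suppose that the system has a solution. By (3.4), for each $j$ the functions $f_\iota(j,\cdot)$ and $r_\iota(j,\cdot)$ are Lipschitz and differ boundedly from their primed copies. By the diagonal method there is a sequence $n\to\infty$ along which all the limits
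$$F_\iota(j,c)=\lim n^{-1}f_\iota(j,n(1,c)),\qquad R_\iota(j,c)=\lim n^{-1}r_\iota(j,n(1,c))$$
exist and are finite.

In (3.5)–(3.7) put $v=n(1,c)$ and $v'=B_\iota v$. The terms $C$ do not depend on $n$, and the terms $J$ are bounded when their second argument is nonnegative. Dividing by $n$, we obtain (3.1)–(3.3). In the same way (3.8) and (3.9) give $F_*(j,0)\ge1+\zeta(j+1)-\zeta(j)$. This is positive for some $j$, because $\zeta\ge0$. By Step 1 there is a fair run.

Step 4. Suppose that there is a fair run, and take $F_\iota,R_\iota$ from Step 1. Put
$$\beta_c(v)=\max\big(0,\ v_0-2\|\bar v-v_0c\|_\infty\big),$$
$$f_\iota(j,v)=\sum_cF_\iota(j,c)\beta_c(v),\qquad r_\iota(j,v)=\sum_cR_\iota(j,c)\beta_c(v).$$
Let the primed unknowns be the same functions of $(j,v')$. Let $\zeta(j)=j_-$, and let $\Lambda=v_0$ for $j\ge0$ and $\Lambda=0$ for $j<0$. Then (3.9) holds. For each $j$ the sums are finite, so all these functions are Lipschitz in the real variables $v,v'$.

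We have $\beta_{c+u_\iota}(B_\iota v)=\beta_c(v)$. Also, $\beta_c(v)>0$ implies $v_0>0$ and $|v_i/v_0-c_i|<1/2$ for $i=1,2,3$. In that case $\ell_\iota(v)\ge0$ forces the guard of $\iota$ to fail at $c$, and $2v_1+v_0\ge0$ forces $c_1\ge0$.

By Step 1, therefore, each of (3.4)–(3.8) holds without its terms $C$ and $J$ on the set where the second argument of $C$ is zero and that of $J$ is nonnegative. The distance of any $(v,v')$ from this set is at most a constant times the sum of the norm of the former argument and the negative part of the latter. Hence all the constraints hold with
$$C(j,w)=K_j\|w\|_\infty,\qquad J(j,t)=K_jt_-,$$
provided that each $K_j$ is sufficiently large. So the system is consistent. ∎

REMARK. The number nine has not been optimized. For $2\le d\le8$ our results place both problems between $\Sigma^0_2$-hardness and membership in $\Sigma^1_1$. We do not determine their exact complexity there.
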